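# How the Number of Servers Enters the Convergence Rate of Model Parallel Proximal Stochastic Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Large models are commonly spread over several parameter servers. Each server returns a consistent copy of its own shard, but the shards that a worker assembles are read at different moments. Existing analyses assume either that the whole model is read consistently or that every block has its own delay, so the number of servers does not appear in their rates. We determine its effect on AsyB-ProxSGD, the model parallel algorithm of Zhu and Niu (2018). Suppose that $M$ workers each own one block, the blocks are spread evenly over $S\ge2$ servers, and reads are at most $\tau$ rounds stale. We prove that the largest safe step size on $L$-smooth problems is $\Theta(1/(L\tau\kappa))$, where
$$\kappa=M^{\frac12-\frac1{2S}}.$$
Above this threshold, the algorithm can cycle on a strongly convex function of condition number two, even with exact gradients. Below it, we give a convergence rate for nonconvex composite problems with constant minibatches. Every term of the rate has a matching lower bound, up to a factor polylogarithmic in $\tau$ in one term. With one server, a factor $\log M$ suffices in place of $\kappa$, and on quadratics $\sqrt S\log M$ suffices. Thus the second server already has a polynomial cost, which no quadratic problem reveals.

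## 1 Introduction

Regularized learning problems often take the form
$$\min_{x=(x_1,\dots,x_M)\in\mathbb R^d}\ \Psi(x):=f(x)+\sum_{j=1}^M h_j(x_j),\tag{1}$$
with a smooth, possibly nonconvex loss $f$ and convex, possibly nonsmooth regularizers $h_j$. In the AsyB-ProxSGD algorithm of Zhu and Niu (2018), worker $j$ repeatedly pulls the model, computes a stochastic gradient for block $j$, and pushes it to the server that holds this block. The server then takes a proximal step.

Zhu and Niu place one block on each server in their analysis. In their experiments they fix the workers and vary the number of servers, and they find that extra servers help by shortening queues. This raises a question about the iteration itself: *with the workers and the staleness fixed, does the number of servers change the convergence rate?*

It could, because a single server shows the workers points on one trajectory, whereas $S$ servers show them points in a product of $S$ trajectories. The known bounds do not distinguish these cases. For block-owning workers with exact gradients, Zhou et al. (2018) require a step size of order $1/(L\tau\sqrt M)$ however the blocks are stored. For randomly chosen blocks, Traoré et al. (2022) observe that their analysis is the same for consistent and inconsistent reads.

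We show that the answer is governed by
$$\kappa:=\begin{cases}\log_2(2M),&S=1,\\ M^{1/2-1/(2S)},&S\ge2.\end{cases}\tag{2}$$
Let $\Delta$ be the initial gap and $\bar\sigma^2$ the minibatch variance. After $R$ rounds per worker with the best constant step size, the squared gradient mapping is at most of order
$$\sqrt{\frac{L\Delta\bar\sigma^2}{R}}+\left(\frac{L\Delta\,\kappa\sqrt\tau\,\bar\sigma}{R}\right)^{2/3}+\frac{L\Delta\,\kappa\tau}{R},\tag{3}$$
up to a factor $\log^{2/3}(8\tau)$ in the middle term. For $S\ge2$, no constant step size does better in the worst case. All constants are absolute, so $S$ may grow with $M$. At fixed staleness, the dependence on $M$ is as follows.

| Servers | $1$ | $2$ | $3$ | $\ge\log_2M$ |
|---|---|---|---|---|
| Largest safe step size | $\Omega(1/\log M)$ | $\Theta(M^{-1/4})$ | $\Theta(M^{-1/3})$ | $\Theta(M^{-1/2})$ |
| Rounds until the first term of (3) dominates | $O(\log^4M)$ | $\Theta(M)$ | $\Theta(M^{4/3})$ | $\Theta(M^2)$ |

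For every fixed $S$, this improves the step size of Zhou et al. by a power of $M$. To our knowledge, these are the first convergence bounds with a sharp dependence on the number of servers. The upper bound comes from covering the set of possible reads, and the lower bound from packing it.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\nabla_j$ for the gradient in block $j$, and $h(x)=\sum_jh_j(x_j)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Stochastic Optimization Problems

**Assumption 1 (Objective).** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$. Each $h_j$ is proper, closed and convex, and $\Psi(x^0)-\inf\Psi\le\Delta$.

**Assumption 2 (Stochastic gradients).** Worker $j$ has an oracle $G_j$ such that, for all $x$,
$$\mathbb E_\xi G_j(x;\xi)=\nabla_jf(x),\qquad \mathbb E_\xi\|G_j(x;\xi)-\nabla_jf(x)\|^2\le\sigma_j^2,$$
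where $\sum_j\sigma_j^2\le\sigma^2$.

The variance is bounded block by block because different workers query different points. For minibatch size $N$, put $\bar\sigma^2=\sigma^2/N$.

### 2.2 Proximal Gradient Descent

The proximal operator and the gradient mapping are
$$\operatorname{prox}_{\eta h}(x)=\arg\min_y\Big\{h(y)+\tfrac1{2\eta}\|y-x\|^2\Big\},\qquad P_\eta(x)=\tfrac1\eta\big(x-\operatorname{prox}_{\eta h}(x-\eta\nabla f(x))\big).$$
We use two standard facts. The proximal operator is nonexpansive, and $\|P_\eta(x)\|$ is nonincreasing in $\eta$ (Beck, 2017, Theorems 6.42 and 10.9). We write $P:=P_{1/L}$. This map is $3L$-Lipschitz, vanishes exactly at critical points, and equals $\nabla f$ when $h=0$.

## 3 AsyB-ProxSGD on $S$ Servers

The $M$ blocks are partitioned among $S\le M$ servers, and only worker $j$ writes to block $j$. We call the placement *balanced* if every server holds at least $M/(2S)$ blocks.

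**Algorithm 1.**

*Each server handles one request at a time:*

- On a pull, return the current values of all its blocks.
- On a push of $G$ by worker $j$, set $x_j\leftarrow\operatorname{prox}_{\eta h_j}(x_j-\eta G)$ and return $x_j$.

*Worker $j$ performs, in rounds $t=0,\dots,R-1$:*

1. Pull from each server, or reuse its last reply if Assumption 3 permits.
2. Wait until every worker has finished all rounds before $t-T$.
3. Assemble $\hat x^{j,t}$ from the replies, with block $j$ at its current value.
4. Draw $N$ samples and push $G_j^t=\frac1N\sum_{n=1}^NG_j(\hat x^{j,t};\xi_{j,t,n})$.

Without reuse, this is Algorithm 1 of Zhu and Niu with several blocks allowed per server. Reuse is the usual caching of partially asynchronous systems (Ho et al., 2013; Zhou et al., 2018). A *schedule* specifies the order of all events and which replies are reused.

## 4 Convergence Analysis

Let $x_j^t$ be block $j$ after its $t$-th update, so that
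$$x_j^{t+1}=\operatorname{prox}_{\eta h_j}(x_j^t-\eta G_j^t).$$
The vector $x^t=(x_1^t,\dots,x_M^t)$ need not be stored at any one moment. It can still be output, since each worker can save its block at a round agreed in advance. A run consists of $K=MR$ block updates.

### 4.1 Assumptions and Metrics

**Assumption 3 (Bounded delay).** Let $\tau=T+1$. Every block in a reply used in round $t$ is an iterate $x_i^k$ with $|k-t|\le\tau$.

Without reuse this is automatic. The pull for round $t$ follows the wait of round $t-1$, and no worker can perform round $t+T+1$ until all have finished round $t$.

**Assumption 4 (Fresh samples).** The $N$ samples in step 4 are independent of each other and of the history $\mathcal F_j^t$ of the system up to the moment they are drawn.

The schedule may otherwise depend on the history in any way.

We measure stationarity by $\mathbb E\|P(x^t)\|^2$. Zhu and Niu use $P_\eta$ at the algorithm's own step size, but that quantity need not become small. For example, take $f(x)=x$, let $h$ be the indicator of $[0,\infty)$, and let $N=1$ with $G$ uniform on $\{-1,3\}$. After a step with $G=-1$ we have $x^t\ge\eta$ and $P_\eta(x^t)=1$. Hence $\mathbb E|P_\eta(x^t)|^2\ge1/2$ for all $\eta$ and all $t\ge1$, and their Corollary 1 does not hold in that metric. Our proofs do not rely on their results.

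### 4.2 Theoretical Results

Put $\Lambda=\log_2(8\tau)$.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\eta\le1/(3000L\tau\kappa)$. For every placement and every schedule,*
$$\frac1R\sum_{t=0}^{R-1}\mathbb E\|P(x^t)\|^2\le\frac{36\Delta}{\eta R}+99L\eta\bar\sigma^2+C\Lambda^2L^2\eta^2\tau\kappa^2\bar\sigma^2.$$
*If $f$ is quadratic, the same statement holds with $\sqrt S\log_2(2M)$ in place of $\kappa$.*

The next two theorems show that the step size restriction and all three terms are needed. In both, $M$ exceeds an absolute constant $M_0$, we have $2\le S\le M$, and the placement is any balanced one. The parameters $L,\Delta,\sigma,N,\tau$ are arbitrary. An *instance* is an objective, an oracle, a starting point and a schedule that satisfy Assumptions 1–4.

**Theorem 2.** *If $\eta\ge C/(L\tau\kappa)$, then for every $R$ there is an instance with scalar blocks, $h=0$ and exact gradients such that*
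$$\|\nabla f(x^t)\|^2\ge cL\Delta\qquad\text{for all }t\le R.$$
*The function $f$ is infinitely differentiable, does not depend on $R$, and is strongly convex with condition number at most two. If $\eta\le2/L$ and the run is not stopped, the iterates are periodic.*

**Theorem 3.** *For every $\eta>0$ and $R\ge\tau$, there is an instance with $h=0$ such that*
$$\min_{t\le R}\mathbb E\|\nabla f(x^t)\|^2\ge c\min\Big\{L\Delta,\ \frac{\Delta}{\eta R}+L\eta\bar\sigma^2+L^2\eta^2\tau\kappa^2\bar\sigma^2\Big\}.$$

The schedules in both theorems are fixed in advance. Optimizing over $\eta$ gives the rate announced in the introduction.

**Corollary 1.** *With*
$$\eta=\min\Big\{\frac1{3000L\tau\kappa},\ \Big(\frac{\Delta}{L\bar\sigma^2R}\Big)^{1/2},\ \Big(\frac{\Delta}{\Lambda^2L^2\tau\kappa^2\bar\sigma^2R}\Big)^{1/3}\Big\},$$
*the average in Theorem 1 is at most $C$ times (3), with the middle term multiplied by $\Lambda^{2/3}$. Conversely, in the setting of Theorem 3, every constant step size has an instance on which this average is at least $c$ times the smaller of $L\Delta$ and (3).*

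**Remark 1.** (Where the exponent comes from) Take two servers, and let every block move by a distance $a$ during one round. A read is described by how far each server has progressed, so it is a point of a grid of side about $M$. This grid contains $M$ points that pairwise differ in about $\sqrt M$ blocks, and hence are about $aM^{1/4}$ apart. An $L$-smooth function can give each worker an arbitrary partial derivative of size $LaM^{1/4}$ at its own read. Once $\eta LM^{1/4}$ is large, these errors sustain the motion that caused them. With $S$ servers, the spacing is $M^{1-1/S}$ blocks.

**Remark 2.** (Linear speedup) The first term of (3) is the synchronous rate. It dominates once $R\gtrsim L\Delta\tau^2\kappa^4/\bar\sigma^2$, and $\kappa^4=M^{2-2/S}$ for $S\ge2$. This threshold is set by the middle term, in which inconsistent reads amplify the sampling noise. The stability restriction alone would give only $\kappa^2$.

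**Remark 3.** (Consistency with the original algorithm) For $T=0$, our schedules reuse no replies. They are therefore executions of Zhu and Niu's Algorithm 1, and they remain legal for every larger $T$. So for each fixed $T$, the dependence on $M$ and $S$ is sharp for that algorithm as written. Reuse is needed only for the sharp dependence on growing $T$.

**Remark 4.** (Owned blocks and random blocks) Zhu and Niu analyze a global model in which blocks are drawn independently at random. For $T=0$, every read in our cycle is fewer than $M$ block updates old, so their step size conditions allow $\eta=1/(16L)$. For large $M$, Theorem 2 shows that block-owning workers can cycle at this step size. Those conditions therefore do not transfer to Algorithm 1.

## 5 Related Work

Partially asynchronous block methods go back to Bertsekas and Tsitsiklis (1989). Zhou et al. (2018) prove that the deterministic proximal method is stable for $\eta<1/(L(1+2\sqrt M s))$ under staleness $s$. Ubl and Hale (2022) give local step sizes in terms of blockwise Lipschitz constants. Sun et al. (2017) remove the assumption that delays are independent of the updated block. None of these bounds uses the grouping of blocks into servers.

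The closest upper bound technique is that of Cheung and Cole (2016). They use a dyadic decomposition, as in the Rademacher–Menshov inequality, to lose only a logarithm in cyclic and asynchronous coordinate descent. Sun and Hong (2015) obtain a logarithmic loss for cyclic descent on quadratics. The case $S=1$ of our Lemma 3 is essentially the argument of Cheung and Cole. They treat inconsistent reads through a separate condition, $\eta\lesssim1/(qL_{\max})$ for $q$ overlapping updates, which can be of order $1/(LM)$ here. We instead apply chaining (Dudley, 1967) to the product of the servers' trajectories.

Cheung, Cole and Tao (2018a,b) determine how many updates may overlap when coordinates are chosen at random. Their lower bound uses inconsistent reads to trap each coordinate near two values, as ours does in Theorem 2. Their objective is quadratic, and by Theorem 1 no quadratic can give our exponent for fixed $S$. Our instances combine greedy Gilbert–Varshamov packing with the standard device of disjoint bump functions.

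For constant minibatches, Davis and Drusvyatskiy (2019) prove the $O(1/\sqrt K)$ rate of synchronous proximal SGD. Xu et al. (2021) retain it for delayed full gradients with delays of order $K^{1/4}$. Our auxiliary sequence in Lemma 4 draws on the use of nonexpansiveness by Davis and Drusvyatskiy and on the perturbed iterates of Mania et al. (2017).

## 6 Concluding Remarks

Spreading a model over $S\ge2$ servers costs AsyB-ProxSGD a factor of order $M^{1/2-1/(2S)}$ in its safe step size. The same factor determines how strongly inconsistent reads amplify noise.

These are worst-case bounds on rounds, with unoptimized constants, so they are compatible with the time savings that shorter queues bring. The lower bounds concern this algorithm with a constant step size, and a synchronization barrier avoids them. We have not shown that the factor $\Lambda$ is necessary, or that $\log M$ is necessary for one server.

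## A Auxiliary Lemmas

Both lemmas in this section are standard.

**Lemma 1.** *If $\eta L\le1/2$ and $y^+=\operatorname{prox}_{\eta h}(y-\eta(\nabla f(y)+w))$, then*
$$\Psi(y^+)\le\Psi(y)-\frac1{4\eta}\|y^+-y\|^2+\frac\eta2\|w\|^2.$$

*Proof.* The optimality condition for $y^+$ and the convexity of $h$ give
$$\langle\nabla f(y)+w,\,y^+-y\rangle+h(y^+)-h(y)\le-\|y^+-y\|^2/\eta.$$
Add $f(y^+)\le f(y)+\langle\nabla f(y),y^+-y\rangle+\frac L2\|y^+-y\|^2$. Then use $-\langle w,y^+-y\rangle\le\frac\eta2\|w\|^2+\frac1{2\eta}\|y^+-y\|^2$. ∎

The *2-variation* of a finite sequence $\gamma$ is
$$\operatorname{var}(\gamma)=\max_{i_0<\dots<i_n}\Big(\sum_{p=1}^n\|\gamma(i_p)-\gamma(i_{p-1})\|^2\Big)^{1/2}.$$

**Lemma 2.** *For a sequence $\gamma(0),\dots,\gamma(2^m)$,*
$$\operatorname{var}(\gamma)\le\sum_{k=0}^m\Big(2\sum_{p=0}^{2^{m-k}-1}\|\gamma((p+1)2^k)-\gamma(p2^k)\|^2\Big)^{1/2}.$$

*Proof.* Split each interval $[i_{p-1},i_p]$ into dyadic intervals, using at most two of each length. No dyadic interval is used twice. Now apply Minkowski's inequality over the lengths. ∎

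## B Convergence Analysis for AsyB-ProxSGD

Define
$$\hat g_j^t=\nabla_jf(\hat x^{j,t}),\qquad\delta_j^t=G_j^t-\hat g_j^t,\qquad e^t=\hat g^t-\nabla f(x^t),$$
$$\mathcal E=\sum_{t<R}\mathbb E\|e^t\|^2,\qquad\Gamma=\Delta/\eta+\mathcal E.$$
By Assumptions 2 and 4, $\mathbb E[\delta_j^t\mid\mathcal F_j^t]=0$ and $\mathbb E\|\delta_j^t\|^2\le\sigma_j^2/N$.

A run consists of finitely many Lipschitz updates. All iterates are therefore bounded by a deterministic multiple of $1+\sum_{j,t}\|\delta_j^t\|$, so $\mathcal E<\infty$. Sequences indexed by $0,\dots,R$ are extended to all integers by their end values. The step size is as in Theorem 1 throughout this section.

### B.1 Milestone Lemmas

**Lemma 3 (Chaining).** *Let $F=(F_1,\dots,F_M)$ be $L$-Lipschitz on $\mathbb R^d$. For each server $s$, let $\gamma_s$ be a finite sequence of values of its shard, and put $V^2=\sum_s\operatorname{var}(\gamma_s)^2$. Let each of $z_1,\dots,z_M$ consist of one entry from each $\gamma_s$, and let $z_0$ consist of the first entries. Then*
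$$\Big(\sum_{j=1}^M\|F_j(z_j)-F_j(z_0)\|^2\Big)^{1/2}\le20\kappa LV.$$
*If $F$ is affine, $\kappa$ may be replaced by $\sqrt S\log_2(2M)$.*

**Lemma 4 (Descent).** *For each $\alpha\in[\eta L,1]$, there are sequences $y^t,w^t$ with $y^0=x^0$ and $y^{t+1}=\operatorname{prox}_{\eta h}(y^t-\eta(\nabla f(y^t)+w^t))$ for $0\le t<R$, such that*
$$\mathbb E\|x^t-y^t\|^2\le\eta^2\bar\sigma^2\min\{R,1/\alpha\},\tag{4}$$
$$\sum_{t<R}\mathbb E\|w^t\|^2\le2\mathcal E+8\alpha R\bar\sigma^2,\tag{5}$$
$$\sum_{t<R}\mathbb E\|y^{t+1}-y^t\|^2\le4\eta^2(\Gamma+4\alpha R\bar\sigma^2).\tag{6}$$

**Lemma 5 (Read error).** $\mathcal E\le\Delta/\eta+10^6\Lambda^2L^2\eta^2\tau\kappa^2R\bar\sigma^2$.

### B.2 Proof of Theorem 1

Apply Lemma 4 with $\alpha=\eta L$. The facts in Section 2.2 give
$$\|P(x^t)\|\le3L\|x^t-y^t\|+\|P_\eta(y^t)\|\le3L\|x^t-y^t\|+\frac{\|y^{t+1}-y^t\|}{\eta}+\|w^t\|.$$
Squaring and using (4)–(6),
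$$\sum_{t<R}\mathbb E\|P(x^t)\|^2\le3\big(4\Gamma+2\mathcal E+(9+16+8)L\eta R\bar\sigma^2\big)\le18\Gamma+99L\eta R\bar\sigma^2.$$
Insert Lemma 5 into $\Gamma=\Delta/\eta+\mathcal E$ and divide by $R$.

The value of $\kappa$ enters only through Lemma 3 and the inequality $\kappa\ge1$. The affine case of that lemma therefore gives the claim for quadratics. ∎

### B.3 Proof of Corollary 1

For the upper bound, substitute the stated step size into Theorem 1.

For the lower bound, Theorem 2 covers $\eta\ge C/(L\tau\kappa)$. For smaller $\eta$, apply Theorem 3. Here $\Delta/(\eta R)\ge L\Delta\tau\kappa/(CR)$, which gives the last term of (3). The other two terms follow from the arithmetic–geometric mean inequality:
$$\frac{\Delta}{\eta R}+L\eta\bar\sigma^2\ge\sqrt{\frac{L\Delta\bar\sigma^2}R},\qquad\frac{\Delta}{\eta R}+L^2\eta^2\tau\kappa^2\bar\sigma^2\ge\Big(\frac{L\Delta\kappa\sqrt\tau\bar\sigma}{R}\Big)^{2/3}.\qquad∎$$

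### B.4 Proof of Milestone Lemmas

**Proof of Lemma 3.** We may assume $V>0$. For each $z_j$, fix its position in each sequence $\gamma_s$.

*Nets.* At each level $k\ge0$, mark the first position of every $\gamma_s$. At level $0$, mark nothing else. At level $k\ge1$, scan $\gamma_s$ and mark a position whenever its entry is farther than $2^{-k}V/\sqrt S$ from the last marked entry. This creates at most $4^kS\operatorname{var}(\gamma_s)^2/V^2$ further marks.

Let $\pi_kz_j$ be obtained by moving each shard of $z_j$ back to the last level-$k$ mark at or before its position. Then $\pi_0z_j=z_0$, and
$$\|z_j-\pi_kz_j\|\le2^{-k}V\qquad(k\ge0).$$

*Links.* Let $k\ge1$. The pair $(\pi_kz_j,\pi_{k-1}z_j)$ is determined by the last mark of either level on each server. By the arithmetic–geometric mean inequality, the number of possible pairs is at most
$$\prod_{s=1}^S\Big(1+(4^k+4^{k-1})\frac{S\operatorname{var}(\gamma_s)^2}{V^2}\Big)\le(1+4^k+4^{k-1})^S\le n_k:=(2\cdot4^k)^S.$$
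Indices $j$ that share a pair $(p,p')$ use different blocks of the same vector $F(p)-F(p')$. This vector has norm at most $3\cdot2^{-k}LV$. Hence
$$\Big(\sum_j\|F_j(\pi_kz_j)-F_j(\pi_{k-1}z_j)\|^2\Big)^{1/2}\le3\cdot2^{-k}\sqrt{n_k}\,LV.$$

*Summation.* Let $k_*$ be the largest $k\ge1$ with $n_k\le M$, or $0$ if there is none. Since $n_{k_*+1}>M$, we have $2^{-k_*}\le\sqrt8\,M^{-1/(2S)}$. Telescope up to level $k_*$, and bound each remaining difference $F_j(z_j)-F_j(\pi_{k_*}z_j)$ by $2^{-k_*}LV$. The left side of the lemma is then at most
$$LV\Big(2^{-k_*}\sqrt M+3\sum_{k=1}^{k_*}2^{-k}\sqrt{n_k}\Big).$$
For $S\ge2$, consecutive summands have ratio $2^{S-1}\ge2$, and the last is at most $2^{-k_*}\sqrt M$. The bracket is thus at most $7\cdot2^{-k_*}\sqrt M\le20\kappa$.

For $S=1$, each summand equals $\sqrt2$ and $k_*\le\frac12\log_2M$. The bracket is then at most $3\log_2(2M)$.

*Affine maps.* If $F$ is affine, $F_j(z_j)-F_j(z_0)$ is a sum of $S$ differences, in each of which only one shard of $z_0$ is changed. The one-server bound and Minkowski's inequality give
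$$3\log_2(2M)L\sum_s\operatorname{var}(\gamma_s)\le3\sqrt S\log_2(2M)LV.\qquad∎$$

**Proof of Lemma 4.** Define $y^0=x^0$ and
$$y_j^{t+1}=\operatorname{prox}_{\eta h_j}\big((1-\alpha)y_j^t+\alpha x_j^t-\eta\hat g_j^t\big).$$
The vector $y_j^t$ depends only on worker $j$'s earlier iterates and reads, so it is $\mathcal F_j^t$-measurable. Nonexpansiveness gives
$$\|x_j^{t+1}-y_j^{t+1}\|\le\|(1-\alpha)(x_j^t-y_j^t)-\eta\delta_j^t\|.$$
After squaring, the cross term has mean zero. Therefore
$$\mathbb E\|x_j^{t+1}-y_j^{t+1}\|^2\le(1-\alpha)^2\,\mathbb E\|x_j^t-y_j^t\|^2+\eta^2\sigma_j^2/N.$$
Iterating and summing over $j$ proves (4).

The recursion has the form stated in the lemma, with
$$w^t=e^t+\nabla f(x^t)-\nabla f(y^t)+\frac\alpha\eta(y^t-x^t).$$
Since $L\le\alpha/\eta$, we have $\|w^t\|\le\|e^t\|+(2\alpha/\eta)\|x^t-y^t\|$. With (4), this gives (5).

Finally, summing Lemma 1 gives $\sum_t\|y^{t+1}-y^t\|^2\le4\eta\Delta+2\eta^2\sum_t\|w^t\|^2$. With (5), this gives (6). ∎

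**Proof of Lemma 5.** Let $2^m$ be the smallest power of two that is at least $2\tau$. Then $2^m<4\tau$ and $m+1\le\Lambda$. Let $V_{i,t}$ be the 2-variation of $(x_i^k)$ over $t-\tau\le k\le t-\tau+2^m$, and put $V_t^2=\sum_iV_{i,t}^2$.

*Step 1: the error of one round.* List the replies of server $s$ that are used in round $t$, in the order in which the server issued them, and call this sequence $\gamma_s$. Along it, the update count of each block is nondecreasing and lies within $\tau$ of $t$. Hence $\sum_s\operatorname{var}(\gamma_s)^2\le V_t^2$.

Let $z_j$ consist of worker $j$'s replies, and let $z_0$ be as in Lemma 3. The points $\hat x^{j,t}$ and $z_j$ differ only in block $j$, so $\|\hat x^{j,t}-z_j\|\le V_{j,t}$. Also $\|z_0-x^t\|\le V_t$. Lemma 3 with $F=\nabla f$ now gives, on every sample path,
$$\|e^t\|\le LV_t+20\kappa LV_t+LV_t\le22\kappa LV_t.\tag{7}$$

*Step 2: increments.* For $1\le\ell\le2^m$, put $Q(\ell)=\sum_{t\in\mathbb Z}\mathbb E\|x^{t+\ell}-x^t\|^2$. At most $R+\ell$ of these terms are nonzero. Apply Lemma 4 with $\alpha=1/\ell$, which is allowed because $\eta L\le1/(4\tau)$. We have
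$$\|x^{t+\ell}-x^t\|^2\le3\|x^{t+\ell}-y^{t+\ell}\|^2+3\|x^t-y^t\|^2+3\ell\sum_{k=t}^{t+\ell-1}\|y^{k+1}-y^k\|^2.$$
Using (4), (6) and $(R+\ell)\min\{R,\ell\}\le2R\ell$, we obtain
$$Q(\ell)\le12\ell^2\eta^2\Gamma+60\ell\eta^2R\bar\sigma^2.$$

*Step 3: variation.* Apply Lemma 2 to each $V_{i,t}$, and then Minkowski's inequality over $i$, $t$ and the randomness. A given interval of length $2^k$ is a dyadic part of at most $2^{m-k}$ of the windows. Thus
$$\begin{aligned}\Big(\sum_{t=0}^{R-1}\mathbb EV_t^2\Big)^{1/2}&\le\sum_{k=0}^m\big(2^{m-k+1}Q(2^k)\big)^{1/2}\\&\le\eta\sum_{k=0}^m\big(24\cdot2^{m+k}\Gamma+120\cdot2^mR\bar\sigma^2\big)^{1/2}\\&\le68\eta\tau\sqrt\Gamma+22\eta\Lambda\sqrt{\tau R}\,\bar\sigma.\end{aligned}$$
Combining this with (7),
$$\mathcal E\le2(1496L\eta\tau\kappa)^2\,\Gamma+2\cdot484^2\Lambda^2L^2\eta^2\tau\kappa^2R\bar\sigma^2.$$
By the step size condition, the coefficient of $\Gamma=\Delta/\eta+\mathcal E$ is at most $1/2$. Rearranging proves the lemma. ∎

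## C Lower Bounds

Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Since $\kappa\ge M^{1/4}$, we can make $\kappa$ exceed any absolute constant by enlarging $M_0$.

### C.1 Separated Reads

**Lemma 6 (Packing).** *There are a number $D\ge\kappa^2/400$ and a partition of the blocks into ordered sets $A,B$, each of size at least $M/3$, with the following property. There are sets $U_j\subseteq A$, for $j\in B$, such that:*

1. *each $U_j$ meets the $A$-blocks of every server in an initial segment;*
2. *the sets $\emptyset$, $A$ and $U_j$ ($j\in B$) have pairwise symmetric differences of size at least $D$.*

*The same holds with $A$ and $B$ exchanged.*

*Proof.* Put $q=\min\{S,\lceil\log_2M\rceil\}$ and $D=M^{1-1/q}/200$. Either $q=S$ or $M^{-1/q}\ge1/2$, so $D\ge\kappa^2/400$. Also $D\ge\sqrt M/200\ge q$ for $M\ge M_0$.

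Merge the servers into $q$ groups of at least $\lfloor S/q\rfloor$ servers each. Every group holds at least $M/(4q)$ blocks. Split each group as evenly as possible between $A$ and $B$, and order both sets group by group. Then $|A|,|B|\ge(M-q)/2\ge M/3$. The number $m_g$ of $A$-blocks in group $g$ satisfies $m_g+1\ge M/(8q)$.

A vector $p\in\prod_g\{0,\dots,m_g\}$ selects the first $p_g$ blocks of $A$ in each group. The selected set satisfies property 1, and symmetric differences correspond to $\ell_1$ distances.

Let $p$ be uniformly random, fix $p'$, and put $\theta=q/D$. We have $\sum_{k\in\mathbb Z}\exp(-\theta|k|)\le1+2/\theta\le3D/q$. Markov's inequality therefore gives
$$\Pr(\|p-p'\|_1<D)\le\exp(q)\prod_{g=1}^q\frac{3D/q}{m_g+1}\le\Big(\frac{66D}M\Big)^q\le\frac1{9M}.$$
So no collection of $M+2$ such balls covers all the vectors. Start with the vectors of $\emptyset$ and $A$, which are at distance $|A|\ge D$, and choose the remaining ones greedily. The argument with $A$ and $B$ exchanged is identical. ∎

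In a *sweep of $A$ of length $b$*, the workers of $A$ take turns in order, and each performs $b$ rounds using the replies it already holds. We say that $B$ *watches* the sweep if each $j\in B$ pulls from each server at a moment when, among the $A$-blocks of that server, exactly those in $U_j$ have had their turn. Such a moment exists by property 1. Worker $j$ then sees precisely the updates of the workers in $U_j$. Sweeps of $B$ watched by $A$ are defined symmetrically.

### C.2 Proof of Theorem 2

If $\eta>2/L$, take $f=\frac L2\|x\|^2$ with $f(x^0)=\Delta$. Then $x^{t+1}=(1-\eta L)x^t$, so $\|\nabla f(x^t)\|^2\ge2L\Delta$. From now on assume $\eta\le2/L$.

*Parameters.* Set
$$\mu=\frac L4,\qquad b=\min\Big\{\Big\lceil\frac\tau2\Big\rceil,\Big\lfloor\frac1{2\eta\mu}\Big\rfloor\Big\}\ge1,\qquad\lambda=(1-\eta\mu)^b,$$
$$v=\sqrt{\frac{\Delta}{\mu M}},\qquad a=(1-\lambda)v,\qquad r=\frac{a\sqrt D}2.$$
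Since $b\eta\mu\le1/2$, we have $\lambda\ge1/2$ and $1-\lambda\ge b\eta\mu/2\ge\min\{\tau\eta L/16,\,1/8\}$. Therefore
$$(1-\lambda)\sqrt D\ge\min\{L\eta\tau\kappa/320,\ \kappa/160\}.\tag{8}$$
The right side exceeds any given constant when $C$ and $M_0$ are large. We may also assume $D\ge16$, so that $a\le r/2$.

*The function.* Start at $x^0=v\mathbf 1$. For $j\in A$, let $z_j$ equal $v$ on $B\setminus U_j$ and $\lambda v$ elsewhere. For $j\in B$, let $z_j$ equal $v$ on $U_j$ and $\lambda v$ elsewhere. The $j$-th coordinate of $z_j$ is $\lambda v$ in both cases. By Lemma 6, any two of $x^0,z_1,\dots,z_M$ differ in at least $D$ coordinates, so they are at least $2r$ apart. Define
$$f(x)=\frac\mu2\|x\|^2-\mu(1+\lambda)v\sum_{j=1}^M(x_j-\lambda v)\,\psi\Big(\frac{\|x-z_j\|^2}{r^2}\Big).$$

The gradient and Hessian of $u\mapsto u_j\psi(\|u\|^2)$ are bounded by an absolute constant $C_0$, in every dimension. The summands and their derivatives vanish outside disjoint open balls. Hence
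$$\|\nabla f(x)-\mu x\|\le2C_0\mu v,\qquad\|\nabla^2f(x)-\mu I\|\le\frac{2C_0\mu v}r=\frac{4C_0\mu}{(1-\lambda)\sqrt D}\le\frac\mu3,\tag{9}$$
where the last step uses (8). Thus $\frac L6I\preceq\nabla^2f\preceq\frac L3I$. Since $\nabla f(x^0)=\mu x^0$, strong convexity gives
$$f(x^0)-\inf f\le\tfrac34\mu v^2M\le\Delta.$$

*The schedule.* Repeat the following period, in which all sweeps have length $b$.

1. All workers pull from all servers.
2. $A$ sweeps.
3. $B$ sweeps while $A$ watches.
4. $A$ sweeps while $B$ watches.
5. $B$ sweeps.

Every reply is used within the period in which it is pulled, and its update counts differ from the reader's round by at most $2b-1\le\tau$. When a worker performs round $t$, all workers have finished at least $t-b+1\ge t-T$ rounds. So the schedule is legal.

*The orbit.* Suppose that a period starts at $v\mathbf 1$.

In steps 2 and 3, the read of worker $j$ differs from $v\mathbf 1$ only in coordinate $j$. While $x_j\in[\lambda v,v]$, this read is within $a$ of $v\mathbf 1$, where every bump vanishes. So $x_j\leftarrow(1-\eta\mu)x_j$, and $x_j$ decreases to $\lambda v$ in $b$ rounds.

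In step 4, each $j\in A$ holds the replies $z_j$. While $x_j\in[\lambda v,v]$, its read is within $a\le r/2$ of $z_j$. There $\nabla_jf=\mu x_j-\mu(1+\lambda)v$. So $x_j$ increases, and after $b$ rounds it equals
$$\lambda\cdot\lambda v+(1-\lambda)(1+\lambda)v=v.$$
Each $j\in B$ therefore obtains the replies $z_j$ while watching step 4. The same calculation applies to step 5, and the period ends at $v\mathbf 1$.

If the run ends with an incomplete period, let the workers perform it round by round, using the replies of step 1. This is legal, and the coordinates stay in $[\lambda^2v,v]$. Indeed, the reads stay within $2a\le r$ of $v\mathbf 1$, where the bumps have zero gradient.

All iterates thus lie in $[v/4,v]^M$. On this box, (9) gives
$$\|\nabla f(x)\|\ge\mu v\big(\sqrt M/4-2C_0\big)\ge\mu v\sqrt M/8.$$
Hence $\|\nabla f(x)\|^2\ge L\Delta/256$ at every iterate, and also at every average of iterates. ∎

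### C.3 Proof of Theorem 3

It suffices to give one instance for each of the three terms, since the largest term is at least a third of their sum.

*The first term.* Put $g^2=\min\{L\Delta,\Delta/(2\eta R)\}$. Let $f$ depend only on a scalar block $x_1$, with $f=\frac L2x_1^2$ for $|x_1|\le g/L$ and $f=g|x_1|-g^2/(2L)$ otherwise. Use exact gradients and start at $x_1^0=g/L+\eta gR$. The initial gap is $g^2/(2L)+\eta g^2R\le\Delta$, and $\|\nabla f(x^t)\|=g$ for all $t\le R$.

*The second term.* Let $f=\frac L2x_1^2$, with additive Gaussian noise of variance $\sigma^2$ in block 1. Start with $(x_1^0)^2=\omega:=\min\{2\Delta/L,\ \eta\bar\sigma^2/(2L)\}$. If $\mathbb E(x_1^t)^2\ge\omega$, then
$$\mathbb E(x_1^{t+1})^2=(1-\eta L)^2\,\mathbb E(x_1^t)^2+\eta^2\bar\sigma^2\ge(1-2\eta L)\omega+\eta^2\bar\sigma^2\ge\omega.$$
So $\mathbb E\|\nabla f(x^t)\|^2\ge L^2\omega=\min\{2L\Delta,\ L\eta\bar\sigma^2/2\}$ for all $t$.

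*The third term.* Assume $\sigma>0$. In this instance, noise keeps the blocks of $A$ moving. Each worker of $B$ always reads a point at which its own partial derivative is zero, although the gradient at the iterates is large.

**Parameters.** Since $R\ge\tau$, we can divide the rounds into $E=\lceil R/\lceil\tau/2\rceil\rceil$ consecutive epochs of nearly equal lengths, all between $\tau/6$ and $\lceil\tau/2\rceil$. Let $\mu=L/C_1$, with $C_1$ chosen below, and set
$$\nu^2=\min\Big\{\frac{\sigma^2}M,\ \frac{6N\Delta}{\mu MD\tau\eta^2}\Big\},\qquad a^2=\frac{\tau\eta^2\nu^2}{6N},\qquad r=a\sqrt D,\qquad n=2M(RN)^2.$$
Blocks in $B$ are scalars and start at $r$. A block $i\in A$ is a tuple $u_i=(u_{i,1},\dots,u_{i,E})$ of vectors in $\mathbb R^n$ and starts at zero.

**The function.** Define $\chi(u)\in[0,1]^{A\times\{1,\dots,E\}}$ by
$$\chi_{i,e}(u)=1-\psi(\|u_{i,e}\|^2/a^2).$$
For $j\in B$ and an epoch $e$, let $\zeta^{j,e}$ be the binary pattern whose $(i,e')$ entry is $1$ exactly when $e'<e$, or when $e'=e$ and $i\in U_j$. By Lemma 6, distinct patterns differ in at least $D$ entries. Put
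$$\varphi_{j,e}(u)=\psi\Big(\frac{4\|\chi(u)-\zeta^{j,e}\|^2}D\Big),\qquad f=\frac\mu2\sum_{j\in B}x_j^2-\mu r^2\sum_{j\in B}\sum_{e=1}^E\sin\Big(\frac{x_j}r-1\Big)\varphi_{j,e}(u).$$
At any point, at most one $\varphi_{j,e}$ has a nonzero value or derivative.

The functions $\chi_{i,e}$ depend on disjoint variables. Their gradients are bounded by $C/a$ and their Hessians by $C/a^2$. For $H(u)=\|\chi(u)-\zeta^{j,e}\|^2$, it follows that $\|\nabla H\|\le C\sqrt H/a$ and that $\nabla^2H$ is block diagonal with norm at most $C/a^2$. The derivatives of $\varphi_{j,e}$ vanish unless $H<D/4$, so
$$\|\nabla\varphi_{j,e}\|\le\frac{C}{a\sqrt D}=\frac Cr,\qquad\|\nabla^2\varphi_{j,e}\|\le C\Big(\frac1{a^2D}+\frac{D}{a^2D^2}\Big)\le\frac C{r^2}.$$
Hence $\|\nabla^2f\|\le C_1\mu=L$ for a suitable absolute constant $C_1$. Also $f\ge-\mu r^2$ and $f(x^0)=\mu r^2|B|/2$. The initial gap is therefore at most $\mu r^2M\le\Delta$.

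**The oracle.** Workers in $B$ receive exact gradients. Worker $i\in A$ receives its exact gradient plus $\nu\xi$ in component $e$. Here $\xi$ is uniform on the $2n$ signed basis vectors of $\mathbb R^n$, and $e$ is the epoch containing round $\lfloor\|u_i\|_0/N\rfloor$, where $\|u_i\|_0$ counts nonzero entries. If there is no such round, take $e=E$. This oracle is unbiased and has variance $\nu^2\le\sigma^2/M$, so Assumption 2 holds.

**The schedule.** In each epoch, the workers of $A$ pull, then $A$ sweeps while $B$ watches, and then $B$ sweeps. Both sweeps have the length of the epoch. The schedule is legal because epochs have length at most $\tau$.

**The trajectory.** With probability at least $1-M(RN)^2/n=1/2$, no worker draws the same coordinate axis twice. On this event, we claim that at the start of each epoch $e$:

- $x_j=r$ for every $j\in B$;
- $\|u_{i,e'}\|\ge a$ for $e'<e$, and $u_{i,e'}=0$ for $e'\ge e$;
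- each $u_i$ has exactly $N$ nonzero entries per completed round.

This holds initially. Suppose it holds at the start of epoch $e$.

During the sweep of $A$, all the sine factors vanish, so $\nabla_uf=0$ at every read. Each round of worker $i$ therefore adds $N$ new entries of magnitude $\eta\nu/N$ to $u_{i,e}$. At the end of its turn, $\|u_{i,e}\|^2\ge(\tau/6)\eta^2\nu^2/N=a^2$.

The read of $j\in B$ consequently satisfies $\chi(u)=\zeta^{j,e}$. At this read, $\nabla_jf=\mu r-\mu r\cos0=0$. So $x_j$ remains $r$ throughout the epoch, which proves the claim.

At any point with $x_j=r$ for all $j\in B$, all but at most one of the derivatives $\nabla_jf$, $j\in B$, equal $\mu r$. Thus, with probability at least $1/2$, every $t\le R$ satisfies
$$\|\nabla f(x^t)\|^2\ge\mu^2r^2(|B|-1)\ge\frac{\mu^2r^2M}4=\frac14\min\Big\{\frac{\mu^2D\tau\eta^2\bar\sigma^2}6,\ \mu\Delta\Big\}.$$
Since $D\ge\kappa^2/400$ and $\mu=L/C_1$, taking expectations gives the third term. ∎
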